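\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\proj}{\operatorname{proj}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of the Reduction in Communication Rounds\\ for Non-Smooth Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local steps allow the FedMLS algorithm to solve non-smooth convex federated problems to accuracy $\epsilon$ with $\mathcal{O}(1/\epsilon)$ communication rounds and $\mathcal{O}(1/\epsilon^2)$ stochastic subgradients per client. The existing proof combines analyses of Moreau smoothing, an accelerated method, and an inexact proximal solver. We give a self-contained proof, for the same algorithm and the same constants, that needs none of the three. It consists of one telescoping inequality, valid whatever the oracle returns, followed by the definition of a subgradient.
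\end{abstract}

\section{Introduction}

In federated learning (FL), clients train on their own data and a server periodically combines their models. Messages usually cost more than local computation, so clients take multiple local steps (MLS) between them \citep{mcmahan}. Proving that this saves rounds is difficult when the clients' data may differ arbitrarily.

\citet{fedmls} proved such a saving for convex Lipschitz losses. Their main result (Corollary~3.2 there) states that FedMLS reaches expected error $\epsilon$ after $\mathcal{O}(\epsilon^{-1})$ rounds of $\mathcal{O}(\epsilon^{-1})$ local steps each. They deduce it from the convergence theorem for the MOPES method of \citet{mopes}, and the work lies in that theorem. Its proof has three layers. The objective is replaced by a Moreau envelope, the local steps are shown to solve a strongly convex proximal sub-problem approximately, and the resulting errors are carried through the analysis of an accelerated method.

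This leads to the question studied here:
\begin{center}
\emph{Can the guarantee for FedMLS be read directly from its update rules?}
\end{center}
We show that it can, using two observations. First, the momentum sequences act on the other iterates only through a discounted sum of client--server disagreements. Once this sum is named, the two projection steps give a telescoping inequality in which the objective does not appear (Lemma~\ref{lem:energy}). Second, one subgradient at the \emph{output} compares the output with all query points at once. This bounds the error by three inner products, one for each term of the lemma, plus a term of mean zero (Theorem~\ref{thm:main}). No function value is tracked along the iterations, and no auxiliary optimization problem is introduced.

Section~\ref{sec:related} reviews earlier analyses and the ideas we take from them. Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:schedule}, which the main result does not need, applies the same argument to the parameter schedule used in the experiments of \citet{fedmls}. We close with limitations and open directions.

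\section{Related Works}\label{sec:related}

We discuss only results that make no assumption on data heterogeneity; see \citet{fedmls} for the wider literature. For smooth losses, the principal examples are Scaffold \citep{scaffold} and Scaffnew \citep{proxskip}.

\medskip\noindent
\textbf{MLS through smoothing and acceleration.}
The local loop of FedMLS is the prox-sliding procedure of \citet{lan}. His analysis first proves a guarantee for the proximal sub-problem, involving both the last and the averaged iterate, and then inserts it into an accelerated recursion. Recent extensions keep these two levels \citep{wu}. \citet{mopes} apply the scheme to a Moreau envelope, and we know of no other proof of the FedMLS guarantee. Two of our ingredients come from this line of work. Telescoping the local steps with weights $t+1$ is due to Lan. The squared norms that we track are, up to scaling, the quadratic terms in the potential of \citet[Eq.~(7)]{mopes}.

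\medskip\noindent
\textbf{MLS through primal--dual methods.}
\citet{dcs} obtained $\mathcal{O}(\epsilon^{-1})$ rounds and $\mathcal{O}(\epsilon^{-2})$ subgradients earlier, for a different, decentralized algorithm. They bound the objective gap and the consensus residual by combining an inexact proximal solver with a saddle-point analysis. Primal--dual readings of acceleration itself appear in \citet{lanzhou} and \citet{wang}.

\medskip\noindent
\textbf{Regret arguments.}
Proving an inequality for arbitrary vectors and invoking convexity afterwards is the standard method of online learning \citep{zinkevich,cesa}. The argument closest in spirit to ours is that of \citet{asgari}. They accumulate the disagreement between two copies of the variable in a multiplier, and test it against vectors bounded by the Lipschitz constant. Their method has no local loop and accesses the constraint $\mathcal{O}(\epsilon^{-2})$ times. Our contribution is to show that an argument of this kind handles both loops of FedMLS together. Table~\ref{tab:proofs} compares the proofs.

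\begin{table}[ht]
\centering
\resizebox{\linewidth}{!}{%
\begin{tabular}{lcccc}
\toprule
Analysis & Covers FedMLS & Reformulation & Sub-problem guarantee & Quantity tracked\\
\midrule
\citet{dcs} & no & saddle point & needed & primal--dual gap, distances\\
\citet{mopes} & yes & Moreau envelope & needed & penalized objective, distances\\
This work & yes & none & not needed & squared norms\\
\bottomrule
\end{tabular}}
\caption{Proofs of $\mathcal{O}(\epsilon^{-1})$ rounds with $\mathcal{O}(\epsilon^{-2})$ subgradients for the consensus-constrained problem.}
\label{tab:proofs}
\end{table}

\section{The FedMLS Algorithm and Its Analysis}\label{sec:main}

FedMLS is MOPES applied to a matrix with one column per client. We first analyze the matrix iteration, where the notation is lighter, and then substitute the federated parameters. Norms and inner products of matrices are Frobenius.

\subsection{Projection-Efficient Methods}

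Let $\sX,\sX'\subseteq\mathbb{R}^{d\times n}$ be closed convex sets. The aim is to minimize a convex function $F$ over $\sX$ with few projections onto $\sX$, while projections onto $\sX'$ are cheap. Fix $\lambda>0$ and positive integers $T_1\le\dots\le T_K$, and put $\gamma_k=\frac{2}{k+1}$. Starting from $X_0=X_0'=Z_0=Z_0'$, round $k$ of MOPES is
\begin{equation}\label{eq:outer}
\left\vert~~
\begin{aligned}
&Y_k=(1-\gamma_k)X_{k-1}+\gamma_kZ_{k-1}, &&Y_k'=(1-\gamma_k)X_{k-1}'+\gamma_kZ_{k-1}',\\
&Z_k=\proj_{\sX}\big(Z_{k-1}+\tfrac k4(Y_k'-Y_k)\big), &&V_k=Z_{k-1}'-\tfrac k4(Y_k'-Y_k),\\
&X_k=(1-\gamma_k)X_{k-1}+\gamma_kZ_k, &&X_k'=(1-\gamma_k)X_{k-1}'+\gamma_k\tilde Z_k'.
\end{aligned}\right.
\end{equation}
The points $Z_k'$ and $\tilde Z_k'$ come from $T_k$ local steps started at $U_{k,0}=Z_{k-1}'$:
\begin{equation}\label{eq:inner}
\left\vert~~
\begin{aligned}
&U_{k,t}=\proj_{\sX'}\Big(U_{k,t-1}-\tfrac{2}{t+2}\big(\tfrac{\lambda k}{4}\,g_{k,t}+U_{k,t-1}-V_k\big)\Big),\qquad t=1,\dots,T_k,\\
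&Z_k'=U_{k,T_k},\qquad \tilde Z_k'=\textstyle\sum_{t}w_{k,t}U_{k,t},\qquad w_{k,t}=\frac{2(t+1)}{T_k(T_k+3)}.
\end{aligned}\right.
\end{equation}
Here $g_{k,t}$ is the oracle's answer at $U_{k,t-1}$. These are the updates of \citet{fedmls}, with their $\beta_k=\frac{4}{\lambda k}$ substituted and their running average with $\theta_t=\frac{2(t+1)}{t(t+3)}$ written out.

Put $A=K(K+1)/2$ and $\delta_{k,t}=U_{k,t}-U_{k,t-1}$. Since $\sum_tw_{k,t}=1$ and $\gamma_k=k/(1+\dots+k)$,
\begin{equation}\label{eq:avg}
\sum_{k,t}k\,w_{k,t}=A\qquad\text{and}\qquad\sum_{k,t}k\,w_{k,t}U_{k,t}=AX_K'.
\end{equation}

\begin{lemma}\label{lem:energy}
For arbitrary matrices $g_{k,t}$ and every $X^\star\in\sX\cap\sX'$,
\[
\sum_{k,t}w_{k,t}\Big(\lambda k\ip{g_{k,t},U_{k,t}-X^\star}+t\norm{\delta_{k,t}}^2\Big)+\frac A2\norm{X_K'-X_K}^2\le5\norm{X_0-X^\star}^2 .
\]
\end{lemma}

\begin{proof}
Translate so that $X^\star=0$, and name the disagreements:
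\[
P_k=\tfrac k2(Y_k'-Y_k),\qquad Q_k=\tfrac k2(X_k'-X_k),\qquad \Delta_k=Z_{k-1}'-Z_{k-1},\qquad\tilde\Delta_k=\tilde Z_k'-Z_k .
\]
With $\alpha_k=\frac{k}{k+1}\le1$, the first and last lines of \eqref{eq:outer} give
\begin{equation}\label{eq:discount}
P_k=\alpha_k(Q_{k-1}+\Delta_k),\qquad Q_k=\alpha_k(Q_{k-1}+\tilde\Delta_k).
\end{equation}

Fix $k$ and omit it from $U,g,\delta,w$. The projection $a$ of a point $\hat a$ onto a closed convex set containing $0$ satisfies $\ip{a-\hat a,a}\le0$. For the projections in \eqref{eq:outer} and \eqref{eq:inner}, scaled by $2$ and $t+2$, this reads
\[
\ip{2(Z_k-Z_{k-1})-P_k,\;Z_k}\le0,\qquad
\ip{t\delta_t+2(U_t-U_0)+P_k+\tfrac{\lambda k}{2}g_t,\;U_t}\le0 .
\]
Add the two, double the result, and use $2\ip{a-b,a}=\norm a^2-\norm b^2+\norm{a-b}^2$:
\begin{equation}\label{eq:step}
\lambda k\ip{g_t,U_t}+t\norm{\delta_t}^2+q(U_t)\le2\norm{Z_{k-1}}^2-2\norm{Z_k}^2+2\norm{U_0}^2+t\norm{U_{t-1}}^2-(t+2)\norm{U_t}^2,
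\end{equation}
where $q(U)=2\ip{P_k,U-Z_k}+2\norm{U-Z_{k-1}'}^2+2\norm{Z_k-Z_{k-1}}^2$.

Average \eqref{eq:step} with the weights $w_t$. On the left, convexity of $q$, the bound $2\norm a^2+2\norm b^2\ge\alpha_k\norm{a-b}^2$, and \eqref{eq:discount} give, in turn,
\[
\sum_tw_tq(U_t)\ge q(\tilde Z_k')\ge2\ip{P_k,\tilde\Delta_k}+\alpha_k\norm{\tilde\Delta_k-\Delta_k}^2
=\tfrac{1}{\alpha_k}\norm{Q_k}^2-\alpha_k\norm{Q_{k-1}}^2+\alpha_k\norm{\Delta_k}^2 .
\]
The right side telescopes, because $w_t$ is proportional to $t+1$. Its average is
\[
2\big(\norm{Z_{k-1}}^2-\norm{Z_k}^2\big)+c_k\big(\norm{Z_{k-1}'}^2-\norm{Z_k'}^2\big),\qquad c_k=2+\tfrac{4}{T_k(T_k+3)} .
\]
Set $c_0=3$ and $E_k=2\norm{Z_k}^2+c_k\norm{Z_k'}^2$. Since $c_k\le c_{k-1}$, we have shown
\begin{equation}\label{eq:round}
\sum_tw_t\big(\lambda k\ip{g_t,U_t}+t\norm{\delta_t}^2\big)+\tfrac{1}{\alpha_k}\norm{Q_k}^2-\alpha_k\norm{Q_{k-1}}^2+\alpha_k\norm{\Delta_k}^2\le E_{k-1}-E_k .
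\end{equation}
Sum over $k$. As $Q_0=0$ and $1/\alpha_k\ge1\ge\alpha_{k+1}$, the terms in $Q$ and $\Delta$ total at least $\norm{Q_K}^2/\alpha_K=\frac A2\norm{X_K'-X_K}^2$. The right side totals at most $E_0=5\norm{X_0}^2$.
\end{proof}

We now bring in the objective. The oracle is \emph{unbiased with variance at most $\sigma^2$} if, conditionally on the past, $g_{k,t}$ has mean $\bar g_{k,t}\in\partial F(U_{k,t-1})$ and $\norm{g_{k,t}-\bar g_{k,t}}^2$ has mean at most $\sigma^2$.

\begin{theorem}\label{thm:main}
Let $F:\mathbb{R}^{d\times n}\to\mathbb{R}$ be convex and $G$-Lipschitz, with an unbiased oracle of variance at most $\sigma^2$. Then $X_K\in\sX$, and for every $X^\star\in\sX\cap\sX'$,
\[
\bbE[F(X_K)]-F(X^\star)\le\frac{10\norm{X_0-X^\star}^2+2\lambda^2(4G^2+\sigma^2)\sum_{k=1}^Kk^2/T_k}{\lambda K(K+1)}+\frac{\lambda G^2}{2}.
\]
\end{theorem}

\begin{proof}
The point $X_K$ is an average of $Z_1,\dots,Z_K\in\sX$. Take any $H\in\partial F(X_K)$, so that $\norm H\le G$. For each local step, again omitting $k$, the subgradient inequalities at $X_K$ and at $U_{t-1}$ give
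\begin{align*}
F(X_K)-F(X^\star)&\le\ip{H,X_K-U_{t-1}}+\ip{\bar g_t,U_{t-1}-X^\star}\\
&=\ip{g_t,U_t-X^\star}+\ip{H-g_t,\delta_t}+\ip{H,X_K-U_t}+\xi_t,
\end{align*}
where $\xi_t=\ip{\bar g_t-g_t,U_{t-1}-X^\star}$. Multiply by $\lambda kw_{k,t}$ and sum over $k$ and $t$. By \eqref{eq:avg}, the third terms add up to $\lambda A\ip{H,X_K-X_K'}$. Young's inequality gives
\begin{align*}
\lambda k\ip{H-g_t,\delta_t}&\le t\norm{\delta_t}^2+\tfrac{\lambda^2k^2}{4t}\norm{H-g_t}^2,\\
\lambda A\ip{H,X_K-X_K'}&\le\tfrac A2\norm{X_K'-X_K}^2+\tfrac12\lambda^2AG^2,
\end{align*}
and also $\norm{H-g_t}^2\le4G^2+\frac43\norm{g_t}^2$. Hence, by Lemma~\ref{lem:energy}, on every sample path
\[
\lambda A\big(F(X_K)-F(X^\star)\big)\le5\norm{X_0-X^\star}^2+\tfrac12\lambda^2AG^2
+\sum_{k,t}w_{k,t}\Big(\frac{\lambda^2k^2}{3t}\big(3G^2+\norm{g_{k,t}}^2\big)+\lambda k\,\xi_{k,t}\Big).
\]
The matrix $H$, which depends on the whole run, no longer appears. The iterates are Lipschitz functions of the earlier oracle answers, so they are square integrable and $\bbE\,\xi_{k,t}=0$. Moreover,
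\[
\bbE\norm{g_{k,t}}^2\le G^2+\sigma^2\qquad\text{and}\qquad\sum_t\frac{w_{k,t}}{t}\le\frac{4+3(T_k-1)}{T_k(T_k+3)}\le\frac{3}{T_k}.
\]
Take expectations and divide by $\lambda A$.
\end{proof}

If $T_k\ge(4G^2+\sigma^2)\lambda^2Kk^2/(2D)$ for some $D>0$, the numerator is at most $10\norm{X_0-X^\star}^2+4D$. This is the MOPES bound quoted as Theorem~3.1 by \citet{fedmls}, with $4D$ in place of $8D$. Our requirement that $T_k$ be nondecreasing holds both for the schedule of \citet{mopes} and for the constant schedule below. Lipschitz continuity was used only to bound subgradients at the query points and at $X_K$.

\subsection{Federated Learning with Multiple Local Steps}

Client $i$ holds a loss $f_i:\mathbb{R}^d\to\mathbb{R}$, and the goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$. As in \citet{fedmls}, the radius $R$ is chosen so that a minimizer $x^\star$ satisfies $\norm{x^\star}\le R$. For $X=[x^1,\dots,x^n]$, set
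\[
F(X)=\frac1n\sum_{i=1}^nf_i(x^i),\qquad\sX=\{X:x^1=\dots=x^n\},\qquad\sX'=\{X:\norm{x^i}\le R\text{ for all }i\}.
\]
Projection onto $\sX$ averages the columns, and projection onto $\sX'$ acts on each column separately. Reading \eqref{eq:outer} and \eqref{eq:inner} by columns, with $X_k=[x_k,\dots,x_k]$ and $X_k'=[x_k^1,\dots,x_k^n]$, gives Algorithm~\ref{alg:fedmls} with $\lambda_k=\lambda$. The original listing computes $y_k$, $y_k^i$ and $z_k$ at the end of round $k-1$, which produces the same iterates.

\begin{algorithm}[ht]
\caption{FedMLS \citep{fedmls}}\label{alg:fedmls}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $R$, $K$, $\{\lambda_k\}$, $\{T_k\}$. Set $z_0=x_0^i=z_0^i=x_0$ for all $i$.
\FOR{$k=1$ \textbf{to} $K$}
\STATE The server broadcasts $y_k=(1-\gamma_k)x_{k-1}+\gamma_kz_{k-1}$.
\STATE Client $i$ uploads $y_k^i=(1-\gamma_k)x_{k-1}^i+\gamma_kz_{k-1}^i$.
\STATE Client $i$ sets $v^i=z_{k-1}^i-\frac k4(y_k^i-y_k)$ and $u_0^i=z_{k-1}^i$.
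\FOR{$t=1$ \textbf{to} $T_k$}
\STATE $u_t^i=\proj_{\{\norm u\le R\}}\Big(u_{t-1}^i-\frac{2}{t+2}\big(\frac{\lambda_kk}{4n}\widetilde\nabla f_i(u_{t-1}^i)+u_{t-1}^i-v^i\big)\Big)$
\ENDFOR
\STATE Client $i$ sets $z_k^i=u_{T_k}^i$ and $x_k^i=(1-\gamma_k)x_{k-1}^i+\gamma_k\sum_tw_{k,t}u_t^i$.
\STATE The server sets $z_k=z_{k-1}+\frac k4\big(\frac1n\sum_iy_k^i-y_k\big)$ and $x_k=(1-\gamma_k)x_{k-1}+\gamma_kz_k$.
\ENDFOR
\STATE \textbf{return} $x_K$
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Corollary 3.2 of \citealp{fedmls}]\label{cor:fedmls}
Suppose each $f_i$ is convex and $G$-Lipschitz, and each oracle $\widetilde\nabla f_i$ is unbiased with variance at most $\sigma^2$. Write $r=\norm{x_0-x^\star}$. Given $\epsilon>0$, run FedMLS with
\[
\lambda_k=\lambda=\frac{\epsilon}{G^2},\qquad T_k=T=\Big\lceil\frac{36\sqrt{3n}\,r\,(4G^2+\sigma^2)}{G\epsilon}\Big\rceil,\qquad K=\Big\lceil\frac{6\sqrt n\,rG}{\epsilon}\Big\rceil .
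\]
Then $\bbE[f(x_K)]-f(x^\star)\le\epsilon$. The run uses $K$ rounds and, for $r>0$, $KT=\Theta(\epsilon^{-2})$ local steps per client.
\end{corollary}

\begin{proof}
Let $s=6\sqrt n\,rG/\epsilon$, so that $K=\lceil s\rceil$ and $T\ge10s(4G^2+\sigma^2)/G^2$. If $s\le1$, then $K\le1$ and $x_K=x_0$, whose error is at most $Gr\le\epsilon$.

Suppose $s>1$. The function $F$ is $(G/\sqrt n)$-Lipschitz, and the matrix with columns $\frac1n\widetilde\nabla f_i$ is an unbiased oracle for it with variance at most $\sigma^2/n$. Theorem~\ref{thm:main} with $X^\star=[x^\star,\dots,x^\star]$ gives
\begin{equation}\label{eq:fl}
\bbE[f(x_K)]-f(x^\star)\le\frac{10nr^2}{\lambda K(K+1)}+\frac{\lambda(4G^2+\sigma^2)(2K+1)}{3nT}+\frac{\lambda G^2}{2n}.
\end{equation}
Since $K\ge s$ and $2K+1\le5s$, the right side is at most $\big(\frac5{18}+\frac16+\frac12\big)\epsilon<\epsilon$.
\end{proof}

\begin{remark}
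The factor $\sqrt n$ comes only from the scaling of $\lambda$. With $\lambda=n\epsilon/G^2$, $K=\lceil6rG/\epsilon\rceil$ and $T=\lceil5K(4+\sigma^2/G^2)\rceil$, the right side of \eqref{eq:fl} is at most $\big(\frac5{18}+\frac15+\frac12\big)\epsilon<\epsilon$.
\end{remark}

\section{The Schedule Used in the Numerical Experiments}\label{sec:schedule}

To avoid fixing $\epsilon$ in advance, \citet[Remark~3.3]{fedmls} run FedMLS with $\lambda_k$ proportional to $1/k$ and $T_k$ proportional to $k$. Their guarantee does not cover this choice. In our proof $\lambda$ only multiplies the arbitrary matrices $g_{k,t}$, so \eqref{eq:round} remains true with $\lambda_k$ in place of $\lambda$.

\begin{proposition}
Take losses and oracles as in Corollary~\ref{cor:fedmls}, and let $\norm{x_0}\le R$. If $\lambda_k=\lambda_0/k$ and $T_k=\lceil T_0k\rceil$ with $\lambda_0,T_0>0$, then for every $K\ge1$,
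\[
\bbE[f(x_K)]-f(x^\star)\le\frac1K\Big(\frac{168\,nR^2}{\lambda_0}+\frac{2\lambda_0(4G^2+\sigma^2)}{nT_0}+\frac{\lambda_0G^2}{2n}\Big).
\]
\end{proposition}

\begin{proof}
Translate so that $X^\star=0$. Then $\norm{Z_k'}^2\le B:=4nR^2$ for all $k\ge0$. We claim that
\[
E_{k-1}\le k\alpha_k\norm{\Delta_k}^2+21B .
\]
For $k\le2$ this follows from $Z_1=Z_0=Z_0'$. For $k\ge3$, use $2\norm{Z_{k-1}}^2\le\frac94\norm{\Delta_k}^2+18\norm{Z_{k-1}'}^2$ and $k\alpha_k\ge\frac94$.

Multiply \eqref{eq:round} by $k$ and sum. The right side totals at most $\sum_kE_{k-1}$. Since $k/\alpha_k=k+1$ and $k\alpha_k\le k$, the terms in $Q$ total at least $(K+1)\norm{Q_K}^2$. By the claim,
\[
\sum_{k,t}w_{k,t}\big(\lambda_0k\ip{g_{k,t},U_{k,t}}+kt\norm{\delta_{k,t}}^2\big)+\frac{KA}{2}\norm{X_K'-X_K}^2\le21KB .
\]
Use this in place of Lemma~\ref{lem:energy} in the proof of Theorem~\ref{thm:main}, with $\lambda=\lambda_0$ and the constants $G^2/n$ and $\sigma^2/n$ of $F$. The remainders in Young's inequality become $\frac{\lambda_0^2k}{4t}\norm{H-g_t}^2$ and $\frac{\lambda_0^2A}{2K}\norm H^2$. Therefore
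\[
\lambda_0A\big(\bbE[f(x_K)]-f(x^\star)\big)\le21KB+\frac{\lambda_0^2(4G^2+\sigma^2)}{n}\sum_{k=1}^K\frac{k}{T_k}+\frac{\lambda_0^2AG^2}{2nK}.
\]
Divide by $\lambda_0A$, and use $k/T_k\le1/T_0$ and $A\ge K^2/2$.
\end{proof}

\section{Conclusions and Future Directions}

The guarantee for FedMLS follows, with its original constants, from two projection inequalities, a telescoping sum, and a subgradient at the output. The proof relies on Euclidean geometry and on every client taking part in every round, and it makes no use of smoothness when the losses have it. Since Lemma~\ref{lem:energy} holds for arbitrary oracle answers, it may also be a starting point for analyzing biased or clipped subgradients. Partial participation changes the recursion \eqref{eq:discount} and would need a further idea.

\begin{thebibliography}{99}

\bibitem[Asgari and Neely(2024)]{asgari}
K.~Asgari and M.~J. Neely. Nonsmooth projection-free optimization with functional constraints. \emph{Computational Optimization and Applications}, 89(3):927--975, 2024. See also their \emph{Projection-free non-smooth convex programming}, arXiv:2208.05127.

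\bibitem[Cesa-Bianchi et~al.(2004)]{cesa}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 50(9), 2004.

\bibitem[Karimireddy et~al.(2020)]{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.

\bibitem[Lan(2016)]{lan}
G.~Lan. Gradient sliding for composite optimization. \emph{Mathematical Programming}, 159, 2016. arXiv:1406.0919.

\bibitem[Lan et~al.(2020)]{dcs}
G.~Lan, S.~Lee, and Y.~Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Mathematical Programming}, 180, 2020. arXiv:1701.03961.

\bibitem[Lan and Zhou(2018)]{lanzhou}
G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming}, 171, 2018.

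\bibitem[McMahan et~al.(2017)]{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem[Mishchenko et~al.(2022)]{proxskip}
K.~Mishchenko, G.~Malinovsky, S.~Stich, and P.~Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! In \emph{ICML}, 2022.

\bibitem[Palenzuela et~al.(2025)]{fedmls}
K.~Palenzuela, A.~Dadras, A.~Yurtsever, and T.~L\"ofstedt. Provable reduction in communication rounds for non-smooth convex federated learning. arXiv:2503.21627, 2025.

\bibitem[Thekumparampil et~al.(2020)]{mopes}
K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. In \emph{NeurIPS}, 2020. arXiv:2010.01848.

\bibitem[Wang and Abernethy(2018)]{wang}
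J.-K. Wang and J.~Abernethy. Acceleration through optimistic no-regret dynamics. In \emph{NeurIPS}, 2018.

\bibitem[Wu et~al.(2026)]{wu}
Y.~Wu, Y.~Ouyang, Z.~Zhang, and Q.~Luo. Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492, 2026.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
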